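\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CS}{\texttt{CS}}
\newcommand{\CTG}{\texttt{CTG}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Short Analysis of Threshold Greedy for\\ Noisy Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone submodular maximization under a cardinality constraint when
marginal gains are observed with sub-Gaussian noise. Chen, Xing and Crawford
showed that their algorithm \texttt{ConfThreshGreedy} (\CTG) nearly attains the
ratio $1-1/e$, while spending few samples on gains that are far from its current
threshold. We give a simpler, self-contained proof of this theorem, for the same
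algorithm and with the same constants. The sampling step is analyzed through a
single one-sided event, and the greedy step through a single invariant. The
original statement needs two small corrections: counts must be rounded up, and
the step parameter must be below $1/2$ when the budget is one. We show that it
is false without them.
\end{abstract}

\section{Introduction}

Objectives such as coverage, the quality of a summary, and the spread of
influence in a network have diminishing returns. Formally, a function
$f:2^U\to\mathbb{R}_{\ge0}$ on a ground set of size $n$ is \emph{submodular} if
the gain $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ never increases as $S$
grows. It is \emph{monotone} if these gains are nonnegative. Monotone Submodular
Maximization with a Cardinality constraint (MSMC) asks for a set of at most
$\kappa$ elements with the largest value.

When $f$ is measured by simulation or by human feedback, only noisy samples of
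the gains are available. For this setting \citet{cxc23} proposed \CTG, a
threshold greedy algorithm that compares each gain with the threshold by a
sequential test called \texttt{Confident Sample} (\CS). Their main result
\citep[Theorem 3]{cxc23} bounds the number of tests, the cost of each test, and
the value of the output. Its proof follows both ends of a confidence interval
through each exit of \CS, treats the first round apart from the others, and
solves a recurrence that carries two error terms.

Our main observation is that most of this work disappears when two quantities are
chosen well. The sample mean should be measured from the threshold in the
direction of the true mean. The solution should be measured against a target from
which both errors have already been subtracted. The contributions are as follows.
\begin{enumerate}[noitemsep]
\item In Section~\ref{sec:cs} we obtain both the correctness and the cost of \CS{}
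from a lower bound on one signed sample mean. This removes the mirror-image cases
and halves the failure probability.
\item In Section~\ref{sec:ctg} we obtain the guarantee of \CTG{} from one
invariant. The distance to the target contracts by the factor $1-1/\kappa$ at
each insertion, with no error term, just as for the exact greedy algorithm.
\item The same invariant closes a gap in the original treatment of runs that
leave part of the budget unused. In Appendix~\ref{app:corr} we also show that our
two corrections to the statement are needed.
\end{enumerate}

\subsection{Related Work}

The contraction argument behind the ratio $1-1/e$ is due to \citet{nwf78}.
Decreasing thresholds, and the use of one round's rejections to bound the gains
in the next, are due to \citet{bv14}; \citet{pok20} gives a compact exposition.
We use both ideas. \citet{nie23} show that threshold greedy tolerates bounded
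additive errors in the values of $f$, a model in which there is no sequential
test to analyze. Adaptive sampling for MSMC was studied earlier by \citet{stk16}.

The closest work is that of \citet{cxc23}. The algorithms and the main theorem
are theirs, as is the division of the proof into a probabilistic and a
deterministic part. A conference version appeared later \citep{cxc25}. Our
statement numbers and comments refer only to the arXiv text, with which
Appendix~\ref{app:compare} makes a detailed comparison.

The problem solved by \CS{} is a test of overlapping hypotheses. \citet{gk19}
study it for Gaussian samples, with a stopping rule of the same form. Union
bounds over time are routine in the bandit literature \citep[e.g.,][]{kano17}, as
is solving for a stopping time by bounding the logarithm by a linear function
\citep[e.g.,][]{ags10}. We claim none of these tools as new.

\section{Preliminary Definitions and Notation}

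Throughout, $f:2^U\to\mathbb{R}_{\ge0}$ is monotone and submodular, $\kappa\ge1$
is an integer, and $\OPT$ is an optimal solution of MSMC. We write
$\Delta f(S,u)=f(S\cup\{u\})-f(S)$. Logarithms are natural, and
$\lceil x\rceil_+=\max\{1,\lceil x\rceil\}$.

\medskip\noindent\textbf{Noise model.}
For $R>0$, a random variable $X$ with mean $\mu$ is \emph{$R$-sub-Gaussian} if
$\mathbb{E}e^{\lambda(X-\mu)}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. A
query at $(S,u)$ returns a fresh independent sample from an $R$-sub-Gaussian
distribution $\mathcal{D}(S,u)$ with mean $\Delta f(S,u)$.

\medskip\noindent\textbf{$\epsilon$-correct answers.}
When a mean $\mu$ is compared with a threshold $w$, the answer true is
\emph{$\epsilon$-correct} if $\mu\ge w-\epsilon$, and the answer false is
\emph{$\epsilon$-correct} if $\mu\le w+\epsilon$. If $|\mu-w|\le\epsilon$, both
answers are $\epsilon$-correct.

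\section{The Confident Sampling Algorithm}\label{sec:cs}

This section recalls \CS{} (Algorithm~\ref{alg:cs}) and states its guarantee. The
input consists of a threshold $w$, a tolerance $\epsilon>0$, a confidence
parameter $\eta\in(0,1)$, and an $R$-sub-Gaussian distribution $\mathcal{D}$. The
sample limit and the confidence radii are
\[
N_1=\left\lceil\frac{2R^2}{\epsilon^2}\log\frac4\eta\right\rceil,
\qquad
C_t=R\sqrt{\frac2t\log\frac{8t^2}{\eta}}.
\]

\begin{algorithm}[ht]
\caption{\texttt{Confident Sample} (\CS) of \citet{cxc23}}\label{alg:cs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w,\epsilon,\eta,\mathcal{D},R$
\FOR{$t=1,\dots,N_1$}
  \STATE draw a sample from $\mathcal{D}$; let $\widehat X_t$ be the mean of the $t$ samples so far
  \STATE \textbf{if} $\widehat X_t-C_t\ge w-\epsilon$ \textbf{then return} true
  \STATE \textbf{if} $\widehat X_t+C_t\le w+\epsilon$ \textbf{then return} false
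\ENDFOR
\STATE \textbf{return} true if $\widehat X_{N_1}\ge w$, and false otherwise
\end{algorithmic}
\end{algorithm}

The next result corresponds to Theorem 1 of \citet{cxc23}, where the failure
probability is $\eta$. It is proved in Appendix~\ref{app:cs}.

\begin{theorem}\label{thm:cs}
Let $\mathcal{D}$ have mean $\mu$, and put
\[
\phi=\frac{\epsilon+|w-\mu|}{2},\qquad
T=\frac{8R^2}{\phi^2}\log\left(\frac{16R^2}{\phi^2}\sqrt{\frac2\eta}\right).
\]
With probability at least $1-\eta/2$, both of the following hold.
\begin{enumerate}[noitemsep]
\item The answer of \CS{} is $\epsilon$-correct.
\item \CS{} continues past sample $t\ge1$ only if $t<2T/3$. In particular, it
draws at most $\min\{N_1,\lceil T\rceil_+\}$ samples.
\end{enumerate}
\end{theorem}

\section{Monotone Submodular Maximization}\label{sec:ctg}

We now turn to MSMC. Section~\ref{sec:desc} recalls \CTG, and
Section~\ref{sec:guar} states the main theorem.

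\subsection{Algorithm Description}\label{sec:desc}

\CTG{} (Algorithm~\ref{alg:ctg}) has parameters $\epsilon>0$ and
$\alpha,\delta\in(0,1)$, from which it sets
\[
h=\frac{\log(\kappa/\alpha)}{\alpha},\qquad
\eta=\frac{2\delta}{3nh},\qquad
N_2=\left\lceil\frac{2R^2}{\epsilon^2}\log\frac{6n}{\delta}\right\rceil .
\]
It starts from an estimate $d$ of the largest gain and scans $U$ at geometrically
decreasing thresholds. We call one iteration of the while loop a \emph{round}.

\begin{algorithm}[ht]
\caption{\texttt{ConfThreshGreedy} (\CTG) of \citet{cxc23}}\label{alg:ctg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon,\delta,\alpha$
\STATE for each $u\in U$, let $\hat f(u)$ be the mean of $N_2$ samples from $\mathcal{D}(\emptyset,u)$
\STATE $d\gets\max_{u\in U}\hat f(u)$, \ $w\gets d$, \ $S\gets\emptyset$
\WHILE{$w>\alpha d/\kappa$}
  \FORALL{$u\in U$}
    \IF{$|S|<\kappa$}
      \STATE \textbf{if} \CS$(w,\epsilon,\eta,\mathcal{D}(S,u),R)$ returns true \textbf{then} $S\gets S\cup\{u\}$
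    \ENDIF
  \ENDFOR
  \STATE $w\gets(1-\alpha)w$
\ENDWHILE
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}\label{sec:guar}

The main theorem is the following form of Theorem 3 of \citet{cxc23}.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $\alpha,\delta\in(0,1)$, with $\alpha<1/2$ if $\kappa=1$.
Then \CTG{} calls \CS{} at most $n\lceil h\rceil$ times, and with probability at
least $1-\delta$ both of the following hold.
\begin{itemize}[noitemsep]
\item The output satisfies $f(S)\ge(1-e^{-1}-\alpha)f(\OPT)-2\kappa\epsilon$.
\item Every call \CS$(w,\epsilon,\eta,\mathcal{D}(S,u),R)$ draws at most
\[
\left\lceil\min\left\{
\frac{8R^2}{\phi^2(S,u)}\log\left(\frac{16R^2}{\phi^2(S,u)}\sqrt{\frac{3nh}{\delta}}\right),\;
\frac{2R^2}{\epsilon^2}\log\frac{6nh}{\delta}
\right\}\right\rceil_+
\]
samples, where $\phi(S,u)=\big(\epsilon+|w-\Delta f(S,u)|\big)/2$.
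\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The original statement has no rounding
and no condition for $\kappa=1$. Appendix~\ref{app:corr} shows that it is false
for every pair $(\kappa,\alpha)$ that we exclude, and that rounding cannot be
dropped in general. It also recovers the unrounded bound on the calls when
$\kappa/\alpha\ge e^2$, and the unrounded gap-dependent bound whenever that bound
is at least $2$.

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Comparison with the Original Analysis}\label{app:compare}

Besides Hoeffding's inequality, \citet{cxc23} reach their Theorem 3 through their
Theorem 1 and Lemmas 6, 7, 10, 11, 12 and 23. We use none of these results. Union
bounds like those in Lemmas 6, 10 and 11 remain in our proof. The other steps
change as follows.
\begin{enumerate}
\item \emph{Sampling.} The original proof has two cases for stopping (Lemma 7),
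four for correctness, and an inversion of $(\log x)/x$ (Lemma 23). After the
change of sign, one answer is always correct and only the test giving that answer
matters for stopping. The inversion reduces to $\log x\le x/2$.
\item \emph{Insertions.} Lemma 12 compares the inserted element with the optimum,
once for the first round and once for later rounds. The resulting recurrence has
rate $1-(1-\alpha)/\kappa$ and an additive error, and its solution needs further
estimates. Here all rounds are treated alike, and the recurrence is
$D\mapsto(1-1/\kappa)D$.
\item \emph{Unused budget.} The original proof takes the threshold of the last
round to be at most $\alpha d/\kappa$. By the loop condition it is larger than
that, and only the bound $\alpha d/((1-\alpha)\kappa)$ is available. With this
bound the same argument gives the ratio $1-\alpha/(1-\alpha)$, which falls short
of the claim at, for example, $\alpha=1/2$. We cover the whole range by averaging
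two instances of the invariant.
\end{enumerate}

\section{Appendix for Section~\ref{sec:cs}}\label{app:cs}

Noise that pushes the sample mean further onto the correct side of $w$ causes
neither an error nor a delay. The proof therefore controls only the other
direction.

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Regard all $N_1$ samples as drawn in advance. Let $Y_t=\widehat X_t-w$ if
$\mu\ge w$, and $Y_t=w-\widehat X_t$ otherwise, so that $Y_t$ has mean
$\gamma=|\mu-w|$. By Lemma~\ref{lem:tail}, the event
\begin{equation}\label{eq:event}
Y_t\ge\gamma-C_t\ \text{ for all }t\le N_1,
\qquad\text{and}\qquad Y_{N_1}\ge\gamma-\epsilon
\end{equation}
fails with probability at most $\sum_{t\ge1}\eta/(8t^2)+\eta/4\le\eta/2$. Assume
that it holds.

In terms of $Y_t$, the two tests in the loop are $Y_t\ge C_t-\epsilon$ and
$Y_t\le\epsilon-C_t$. The former reports the side of $w$ on which $\mu$ lies, an
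answer that is always $\epsilon$-correct. The opposite answer requires
$Y_t\le\epsilon-C_t$ for some $t$, or $Y_{N_1}\le0$. By \eqref{eq:event} this
forces $\gamma\le\epsilon$, and then both answers are $\epsilon$-correct.

If \CS{} continues past sample $t$, then $\gamma-C_t\le Y_t<C_t-\epsilon$, so
$\phi<C_t$. Put $a=8R^2/\phi^2$, so that $T=a\log(a\sqrt{8/\eta})$. Squaring
$\phi<C_t$ and using $\log x\le x/2$ gives
\[
2t<a\log\big(t\sqrt{8/\eta}\big)=T+a\log(t/a)\le T+t/2 .
\]
Hence $t<2T/3$.
\end{proof}

\section{Appendix for Section~\ref{sec:ctg}}

Section~\ref{app:main} proves the main theorem. Section~\ref{app:corr}, which the
proof does not use, explains the corrections to the statement.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define the \emph{deficit} of a set $S$ by
\[
D(S)=(1-\alpha)f(\OPT)-2\kappa\epsilon-f(S).
\]
The approximation guarantee says exactly that the output has
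$D(S)\le f(\OPT)/e$. We first prove this for any run with accurate estimates, and
then bound the probability that a run is not of this kind.

\begin{lemma}\label{lem:det}
In the setting of Theorem~\ref{thm:main}, suppose that
$|d-\max_u\Delta f(\emptyset,u)|\le\epsilon$ and that every answer of \CS{} is
$\epsilon$-correct. Then the output satisfies $D(S)\le f(\OPT)/e$.
\end{lemma}

\begin{proof}
We may assume $\alpha<2/3$, since otherwise $D(S)\le f(\OPT)/3$. Together with the
condition for $\kappa=1$, this gives $1-\alpha>\alpha/\kappa$.

\emph{The invariant.} Let $v$ be the threshold of the most recently completed
round, with $v=d$ if there is none. Note that $v+\epsilon\ge0$. As long as
$|S|<\kappa$, every $u\notin S$ had gain at most $v+\epsilon$ when it was rejected
in that round, or at the start if there is none. By submodularity it still does.
Thus, while $|S|<\kappa$,
\begin{equation}\label{eq:inv}
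f(O)\le f(S\cup O)\le f(S)+|O|\,(v+\epsilon)\qquad\text{for every }O\subseteq U.
\end{equation}
If $d\le0$, no round is run, and $O=\OPT$ gives $D(S)\le0$. So let $d>0$.

\emph{The budget is filled.} The current threshold always satisfies
$w\ge(1-\alpha)v$. When $u$ is inserted into $S$, we get from $f(S)\ge0$ and
\eqref{eq:inv} that
\[
D(S)\le(1-\alpha)\big(f(\OPT)-f(S)\big)-2\kappa\epsilon
\le\kappa(w-\epsilon)\le\kappa\,\Delta f(S,u).
\]
Hence $D(S\cup\{u\})\le(1-1/\kappa)D(S)$. Since $D(\emptyset)\le f(\OPT)$, the
deficit after $\kappa$ insertions is at most $f(\OPT)/e$.

\emph{The budget is not filled.} At termination $(1-\alpha)\kappa v\le\alpha d$.
Also $v\le(1-\alpha)d$, because $1-\alpha>\alpha/\kappa$ ensures a second round. A
best singleton $\{s\}$ has $d-\epsilon\le f(\{s\})\le f(\OPT)$. Average
\eqref{eq:inv} for $O=\OPT$ and $O=\{s\}$ with weights $1-\alpha$ and $\alpha$:
\begin{align*}
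(1-\alpha)f(\OPT)+\alpha(d-\epsilon)
&\le f(S)+(1-\alpha)\kappa v+\alpha v+\kappa\epsilon\\
&\le f(S)+\alpha d+\alpha(1-\alpha)d+\kappa\epsilon .
\end{align*}
The terms $\alpha d$ cancel. As $\kappa-\alpha\ge\alpha(1-\alpha)$, what remains is
\[
D(S)\le\alpha(1-\alpha)d-(\kappa-\alpha)\epsilon
\le\alpha(1-\alpha)(d-\epsilon)\le f(\OPT)/4 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round $j=0,1,\dots$ is run only if $d>0$ and
$\alpha/\kappa<(1-\alpha)^j\le e^{-\alpha j}$, which requires $j<h$. So there are
at most $n\lceil h\rceil$ calls. Since $\kappa/\alpha>2$, we have $h>\log2>2/3$,
and therefore $\eta<1$ and $\lceil h\rceil\le2h$.

By Lemma~\ref{lem:tail}, each $\hat f(u)$ is within $\epsilon$ of
$\Delta f(\emptyset,u)$ except with probability $\delta/(3n)$. Conditioned on the
history before a call of \CS, its input is fixed and its samples are fresh, so it
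violates the conclusion of Theorem~\ref{thm:cs} with probability at most $\eta/2$.
The probability of any failure is thus at most
\[
\delta/3+n\lceil h\rceil\eta/2\le\delta/3+nh\eta=\delta .
\]
If there is no failure, Lemma~\ref{lem:det} gives the bound on $f(S)$, and
Theorem~\ref{thm:cs} with $2/\eta=3nh/\delta$ gives the bound on the samples.
\end{proof}

\subsection{The Corrections to the Statement}\label{app:corr}

\textbf{The case $\kappa=1$, $\alpha\ge1/2$.}
Let $U=\{u\}$, $f(\emptyset)=0$ and $f(\{u\})=M$, with Gaussian noise of variance
$R^2$ and $\delta<1/2$. Since $1-\alpha\le\alpha$, there is at most one round.

Suppose first that $\alpha<1-1/e$, and take $\epsilon=R\sqrt{2\log(4/\eta)}$. Then
$N_1=1$ and $C_1>\epsilon$, so \CS{} accepts $u$ exactly when its one sample $X$
is at least $d$. As $X-d$ is a centered Gaussian, the output is empty with
probability at least $1/2$. For large $M$ this contradicts the claimed value
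$(1-e^{-1}-\alpha)M-2\epsilon$.

If $\alpha\ge1-1/e$, the bound on the value is vacuous. In this range $h<1$, so
the one call made when $d>0$ exceeds the original bound $nh$.

\medskip\noindent\textbf{Rounding the number of calls.}
Take $\kappa=2$, $\alpha=0.49$, $\epsilon<1/4$ and noiseless queries. Let $f(S)=1$
if $S$ contains a fixed element, and $f(S)=0$ otherwise. The thresholds are $1$,
$0.51$ and $0.2601$, and no other element is accepted. So \CTG{} makes $3n$ calls,
although $h<2.9$.

No rounding is needed if $\kappa/\alpha\ge e^2$. Indeed,
\[
-\log(1-\alpha)=\sum_{k\ge1}\frac{\alpha^k}{k}
\ge\sum_{k\ge1}\frac{\alpha^k}{2^{k-1}}=\frac{\alpha}{1-\alpha/2},
\]
so round $j$ is run only if $j<h-\frac12\log(\kappa/\alpha)\le h-1$. There are
then at most $nh$ calls.

\medskip\noindent\textbf{Rounding the number of samples.}
The sample sizes $N_1$ and $N_2$ have to be integers, which \citet{cxc23} leave
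implicit. The gap-dependent bound $T$ is negative for large $\phi$, whereas \CS{}
always draws a sample. If $T\ge2$, however, Theorem~\ref{thm:cs} gives the bound
$T$ itself: a call that draws $t+1\ge3$ samples has $t+1\le3t/2<T$.

\section{Technical Lemma}

For completeness we include the standard tail bound used above.

\begin{lemma}[Hoeffding's inequality]\label{lem:tail}
Let $\widehat X_t$ be the average of $t$ independent $R$-sub-Gaussian variables
with mean $\mu$, and let $r>0$. Each of the events $\widehat X_t-\mu\ge r$ and
$\mu-\widehat X_t\ge r$ has probability at most $\exp(-tr^2/(2R^2))$.
\end{lemma}

\begin{proof}
For $\lambda>0$, Markov's inequality applied to
$\exp(\pm\lambda t(\widehat X_t-\mu))$ bounds each probability by
$\exp(t\lambda^2R^2/2-t\lambda r)$. Take $\lambda=r/R^2$.
\end{proof}

\end{document}
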